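# Sharp Message Complexity of Acknowledgment-Free Random Access for Wireless Control Systems with Energy Harvesting Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much energy harvesting sensors must tell each other in order to share a fading collision channel. Each of $M$ sensors has to reach its controller with a prescribed long-run frequency. It knows its own requirement and its own i.i.d. channel and harvesting laws, and it learns about the other sensors only through error-free broadcast messages. The scheme of Calvo-Fullana, Antón-Haro, Matamoros and Ribeiro exchanges $M(M-1)$ real multipliers indefinitely. Suppose that memoryless random access could exceed every requirement by a factor $e^\delta$. We show that, with sufficiently large finite batteries, a total of $K$ contentless pulses meets all requirements with probability at least $1-11e^{-K\delta}$, for every $M$. We then prove a lower bound that allows messages of unlimited length, free silence, shared randomness and arbitrary memory. With unlimited batteries, the least number of messages that keeps the failure probability at most $\varepsilon\le 1/2$ is $(1+o(1))(\operatorname{erfc}^{-1}\varepsilon)^2/\delta$, as $\delta\to0$ and $M\delta/\ln(1/\varepsilon)\to\infty$.

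**Index Terms.** Energy harvesting, networked control systems, random access, message complexity, lower bounds.

## I. Introduction

Wireless control systems increasingly rely on many small sensors that draw their energy from the environment. Random access suits these devices because it needs no scheduler. It still needs coordination, since the right transmission probability for one sensor depends on the plants, channels and energy supplies of all the others. Coordination uses the same scarce resources as the measurements, so it matters how little of it is enough.

Gatsis, Ribeiro and Pappas [2] translated control performance into packet reception probabilities and designed channel-aware random access to attain them. Calvo-Fullana et al. [1] extended this design to energy harvesting sensors. In their algorithm the sensors share $M(M-1)$ real dual variables, which must be refreshed with bounded delay for as long as the system runs. Stability of a single energy harvesting loop is analyzed in [3].

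Several works reduce such overhead. Mohsenian-Rad et al. lowered the signaling of utility-optimal random access [4], and then replaced it by continual observation of the channel [5]. The best-response dynamics of Menache and Shimkin [6] also rely on continual feedback. General-purpose sampling estimates a network-wide sum to relative accuracy $\delta$ from order $\delta^{-2}$ samples [7], [8]. Lower bounds are known for distributed convex optimization [9] and for approximate counting [10], [11], and communication by silence is studied in [12]. These bounds do not settle our question. The sensors are promised that their requirements are feasible, they need not output any quantity, and they may use time-varying schedules.

In this paper, we determine the number of messages needed to meet the reception requirements of [1]. Channels and harvests are i.i.d., and there are no free acknowledgments or carrier sensing. Let $\delta$ be the logarithmic margin by which the requirements are feasible for memoryless policies.

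We first give an algorithm that sends at most $K$ contentless pulses in total. With large enough finite batteries, it fails with probability at most $11e^{-K\delta}$ (Theorem 5). We then show that the least number of messages for failure probability $\varepsilon\le1/2$, with unlimited batteries, satisfies
$$
K^\star\sim\frac{(\operatorname{erfc}^{-1}\varepsilon)^2}{\delta}
\qquad\text{as }\delta\to0,\quad \frac{M\delta}{\ln(1/\varepsilon)}\to\infty
$$
(Theorem 11). If also $\varepsilon\to0$, this is asymptotic to $\ln(1/\varepsilon)/\delta$. In that regime, messages of unlimited length are asymptotically no more useful than pulses.

Our results concern the reception requirements. We do not optimize the secondary access cost of [1], although the lower bound applies to schemes that do. The algorithm assumes that each sensor knows its own laws, and Section IV-C explains when these can be learned without messages.

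Some ingredients have precedents. The reduction to one scalar extends the membership test for the Aloha region without fading [13]. The stopping rule generalizes Abramson's condition that the attempt probabilities sum to one [14], and it uses order-statistic sampling in the spirit of [7]. An error of order $1/K$ is familiar from strongly convex stochastic optimization [15], but we assume no strong convexity. The lower bound uses the rectangle property of communication protocols, a change of measure, and Lindeberg's smoothing method. To our knowledge, the bound uniform over instances, the converse and the sharp constant are new.

Section II gives the model, and Section III reduces the design to one scalar. Section IV presents the algorithm, and Section V proves the lower bound. Section VI evaluates the formulas, and Section VII concludes.

## II. System Model

### A. Control Model

There are $M$ plants. Let $\gamma_i[t]\in\{0,1\}$ indicate that controller $i$ receives a packet in slot $t$. Plant $i$ evolves as
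$$
x_i[t+1]=\begin{cases}A_{c,i}x_i[t]+w_i[t],&\gamma_i[t]=1,\\ A_{o,i}x_i[t]+w_i[t],&\gamma_i[t]=0,\end{cases}
$$
where $w_i[t]$ is i.i.d. noise. As in [1], scheduling decisions use neither the plant states nor the outcomes $\gamma_i[t]$.

### B. Communication Model

Sensor $i$ has a decoding probability $q_i[t]\in[0,1]$ and harvests energy $e_i[t]\ge0$, with $\mathbb E e_i^2<\infty$. These sequences are i.i.d. in time and mutually independent. After seeing $q_i[t]$, the sensor chooses its transmission indicator $X_i[t]\in\{0,1\}$ subject to
$$
X_i[t]\le b_i[t],\qquad b_i[t+1]=\min\{b_i[t]-X_i[t]+e_i[t],\,b_i^{\max}\},\qquad b_i[0]=0 .
$$
Given everything up to and including these decisions, $\gamma_i[t]=1$ with probability
$$
q_i[t]X_i[t]\prod_{j\ne i}(1-q_cX_j[t]).\tag{1}
$$
The collision parameter $q_c\in(0,1]$ is fixed and known.

### C. Control Performance

For i.i.d. receptions, a prescribed decrease rate of a quadratic Lyapunov function amounts to a lower bound $p_i$ on the reception probability [2], [1, Proposition 1]. Following [1], we take the design goal to be
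$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}\gamma_i[t]\ge p_i\qquad\text{for all }i.\tag{2}
$$
We say that a scheme *fails* when (2) does not hold. All our results are about (2). We do not claim that (2) alone implies mean-square stability when receptions are correlated.

Let $R_i(z)$ be the largest value of $\mathbb E[q_i\zeta(q_i)]$ over policies $\zeta:[0,1]\to[0,1]$ with attempt probability $\mathbb E\zeta(q_i)=z$. It is attained by the *threshold policy*, which transmits on the best fraction $z$ of channel states. Thus $R_i$ is the integral of the decreasing quantile function of $q_i$. It is concave, nondecreasing and 1-Lipschitz, with $R_i(0)=0$. Put
$$
\bar z_i=\min\{1,\mathbb Ee_i\},\qquad r_i(z)=R_i(z_i)\prod_{j\ne i}(1-q_cz_j).
$$

The *type* of sensor $i$ consists of $p_i$ and the laws of $q_i$ and $e_i$. An *instance* is a list of $M$ types. It has *margin* $\delta>0$ if some $z\in\prod_i[0,\bar z_i]$ satisfies
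$$
r_i(z)\ge e^{\delta}p_i\qquad\text{for all }i.\tag{3}
$$
The strict feasibility hypothesis of the stability theorem in [1], with its constant $\xi$, implies margin $\xi$.

### D. Coordination Model

Each sensor knows its own type, its index, $M$ and the time. It has private and shared random coins.

Before each slot, and before that slot's channels are seen, finitely many *polls* take place. In a poll, one sensor is chosen as a function of the transcript and the shared coins. It either stays silent or broadcasts a *message* of any length, which everyone receives without error. Messages are not charged to the batteries.

A sensor's responses and transmissions may depend arbitrarily on its type, its coins, its own channel and harvest observations, and the transcript. It observes nothing else.

A *$K$-message protocol* sends at most $K$ messages over all time, and silence is free. We write $K^\star(M,\delta,\varepsilon)$ for the least $K$ such that some $K$-message protocol, with unlimited batteries, fails with probability at most $\varepsilon$ on every instance with margin $\delta$.

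We use two standard facts. Averages of martingale differences with bounded variances tend to zero almost surely (the *martingale law*). A sum of $M$ independent variables in $[0,1]$ deviates from its mean by more than $s$ with probability at most $2e^{-2s^2/M}$ (Hoeffding's inequality [16]).

## III. Random Access Communication

We first show that the sensors need to agree on only one number. Fix an integer $n\ge2$ and let $\hat p_i=e^{1/n}p_i$. This small surplus will pay for battery outages. For $y\ge0$, define
$$
g_i(y)=\min\Big\{\frac1{1-q_cz}\;:\;z\in[0,\bar z_i],\ q_cz<1,\ R_i(z)\ge y\hat p_i(1-q_cz)\Big\},
$$
and let $z_i(y)$ be the minimizer. If no such $z$ exists, set $g_i(y)=\infty$ and $z_i(y)=0$. Sensor $i$ can compute both functions from its own type. For $y>0$, let
$$
G(y)=\frac1y\prod_{i=1}^M g_i(y).
$$

**Proposition 1 (Scalar reduction).**

(a) Each $g_i$ is convex and nondecreasing, with $g_i(0)=1$.

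(b) If $G(y)\le1$, then $r_i(z(y))\ge\hat p_i$ for all $i$.

(c) If $0<y\le y'$, then $G(y)\le G(y')+1/y-1/y'$.

(d) If the instance has margin $\delta$ and $\delta'<\delta-1/n$, then some $y^\star>0$ satisfies $G(y^\star)\le e^{-\delta'}$.

*Proof.* (a) Substitute $s=1/(1-q_cz)$, which ranges over a closed interval starting at $1$. The constraint becomes
$$
s\,R_i\Big(\frac{s-1}{q_cs}\Big)\ge y\hat p_i .
$$
The left side is the perspective of $R_i$ composed with an affine map, so it is concave and continuous. The feasible pairs $(y,s)$ therefore form a closed convex set. This gives attainment and convexity. The other two claims are immediate.

(b) We have $r_i(z(y))\ge y\hat p_i\prod_j(1-q_cz_j(y))=\hat p_i/G(y)$.

(c) Assume $G(y')<\infty$. A product of positive nondecreasing convex functions is convex. So $g=\prod_i g_i$ is convex on $[0,y']$, with $g(0)=1$. Hence $(g(y)-1)/y=G(y)-1/y$ is nondecreasing.

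(d) Multiply a vector satisfying (3) by $e^{\delta'+1/n-\delta}<1$. By concavity of $R_i$, the resulting vector $z^\star$ has $r_i(z^\star)\ge e^{\delta'}\hat p_i$. Also $\Pi=\prod_j(1-q_cz_j^\star)>0$. For $y^\star=e^{\delta'}/\Pi$, each $z_i^\star$ is admissible in the definition of $g_i(y^\star)$. Thus $G(y^\star)\le1/(\Pi y^\star)=e^{-\delta'}$. ∎

To find a point with $G(y)\le1$, one could estimate $G$ to accuracy $\delta$. We instead locate its minimum, without estimating its value. Define the *share* of sensor $i$ by
$$
\sigma_i(y)=\min\{1,\;y\,g_i'(y)/g_i(y)\},
$$
where $g_i'$ is the right derivative. Set $\sigma_i(y)=1$ if $g_i$ is infinite everywhere to the right of $y$.

**Proposition 2 (Sampling the shares).** Each $\sigma_i$ is nondecreasing. Let $N$ be a sum of independent $\operatorname{Binomial}(K,\sigma_i(y))$ variables, $i=1,\dots,M$, and let $G(y^\star)<\infty$. If $y<y^\star$, or if all shares at $y$ are below one, then
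$$
\mathbb E\Big[(y^\star/y)^{N-K}\Big]\le\Big(\frac{G(y^\star)}{G(y)}\Big)^{K}.\tag{4}
$$

*Proof.* We have $1-\sigma_i=(g_i-yg_i')^+/g_i$. The numerator is nonincreasing by convexity, and the denominator is nondecreasing. This proves monotonicity.

When $\sigma_i(y)<1$, the tangent inequality for $g_i$ at $y$ reads
$$
1+\sigma_i(y)\Big(\frac{y^\star}{y}-1\Big)\le\frac{g_i(y^\star)}{g_i(y)} .
$$
If $y<y^\star$, this also holds when $\sigma_i(y)=1$, because truncating the share decreases the left side. The left side is the generating function of a Bernoulli$(\sigma_i(y))$ variable at $y^\star/y$. Multiply over $i$, multiply by $y/y^\star$, and take the $K$-th power. ∎

So the suboptimality of $y$ bounds the large-deviation exponent of the count $N$ from below. No constant depending on the instance enters.

## IV. Random Access Algorithm

The sensors raise $y$ along the grid $y_m=n/(n-m)$, $m=0,\dots,n-1$, until the sampled shares sum to one.

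> **Algorithm 1: Pulse counting, with parameters $K\ge1$ and $n\ge2$.**
>
> **Initialize.** Each sensor draws $K$ private marks, independent and uniform on $(0,1)$. A mark of sensor $i$ is *active at level $m$* if it is at most $\sigma_i(y_m)$.
>
> **Step 1.** For $m=1,\dots,n-1$, poll the sensors until one pulse has been sent for each newly active mark. Halt as soon as $K$ pulses have been sent in total.
>
> **Step 2.** Let $\hat m$ be the halting level, or $\hat m=n$ if there is none. Set $\hat y=y_{\hat m-1}$.
>
> **Step 3.** From then on, sensor $i$ follows the threshold policy with attempt probability $z_i(\hat y)$. It skips a transmission whenever $b_i[t]<1$.

The algorithm does not use $\delta$. Nor does it need long silences. On a signaling channel that grants one pending pulse per mini-slot, an idle mini-slot can advance the level. The exchange then takes at most $K+n-1$ mini-slots.

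**Proposition 3.** On every instance with margin $\delta$,
$$
\Pr\big(G(\hat y)>1\big)\le\big(1+(1-1/n)^{-K}\big)\,e^{-K(\delta-1/n)} .
$$

*Proof.* It suffices to prove the bound with any $\delta'<\delta-1/n$ in place of $\delta-1/n$. We may assume $e^{-\delta'}\le1-1/n$, since otherwise the bound exceeds one. Take $y^\star$ from Proposition 1(d). Since $g_i\ge1$ and $G(y^\star)<1$, we have $y^\star>1=y_0$.

Call a level $m\in\{1,\dots,n-1\}$ *early* if $y_m<y^\star$ and $G(y_m)>1-1/n$. Call it *late* if $y_m>y^\star$ and $G(y_m)>1$. We claim that
$$
G(\hat y)>1\ \Longrightarrow\ \hat m\text{ is early, or }\hat m\text{ exceeds the first late level.}\tag{5}
$$
Suppose $G(\hat y)>1$. If $\hat y>y^\star$, then $\hat m-1$ is late. If $\hat y\le y^\star$, then Proposition 1(c) gives
$$
1<G(\hat y)\le1-1/n+1/\hat y-1/y^\star .
$$
Hence $1-\hat m/n=1/\hat y-1/n>1/y^\star$, so $\hat m<n$ and $y_{\hat m}<y^\star$. Proposition 1(c) also gives $G(y_{\hat m})\ge G(\hat y)-1/n>1-1/n$. This proves (5).

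Let $N_m$ be the number of marks active at level $m$. It is nondecreasing in $m$ and has the law in Proposition 2.

Halting at an early level implies $N_m\ge K$ at the last early level $m$. By (4) and Markov's inequality, this has probability at most $e^{-K\delta'}(1-1/n)^{-K}$.

Passing the first late level $m$ implies $N_m<K$. This is impossible if some share at $y_m$ equals one. Otherwise (4) applies with $y^\star/y_m<1$, and the probability is at most $e^{-K\delta'}$. ∎

### A. Energy Causality

Step 3 never spends energy that is unavailable. We bound the cost of the skipped transmissions by a quadratic drift argument of the kind used in [17].

**Proposition 4 (Energy causality).** Suppose that the sensors follow Step 3 with attempt probabilities $z_i[t]\le\bar z_i$ determined before slot $t$. If $b_i^{\max}>1$, then almost surely
$$
\liminf_T\frac1T\sum_{t<T}\gamma_i[t]\ \ge\ \liminf_T\frac1T\sum_{t<T}r_i(z[t])-\frac{1+\mathbb Ee_i^2}{2(b_i^{\max}-1)} .
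$$
The last term is zero for an unlimited battery.

*Proof.* Let $\tilde X_i[t]$ be the intended transmission, and let $S_i[t]=\tilde X_i[t]-X_i[t]$ indicate a skip. The probability (1) is at least
$$
q_i[t]\tilde X_i[t]\prod_{j\ne i}(1-q_c\tilde X_j[t])-S_i[t].
$$
The first term has conditional mean $r_i(z[t])$. By the martingale law, it remains to bound the frequency of skips. We drop the index $i$.

For a finite battery, let $\Delta[t]=b^{\max}-b[t]$. Then $\Delta[t+1]=(\Delta[t]+X[t]-e[t])^+$, and a skip requires $\Delta[t]>b^{\max}-1$. Therefore
$$
\Delta[t+1]^2-\Delta[t]^2\le2\Delta[t](\tilde X[t]-e[t])-2(b^{\max}-1)S[t]+1+e[t]^2 .
$$
The first term on the right has nonpositive conditional mean and bounded variance. Averaging over $t$ gives the stated bound.

For an unlimited battery, let $t$ be the last skip before $T$. Since $b[t]<1$, the number of skips before $T$ is at most $2+\sum_{l<t}(\tilde X[l]-e[l])$. By the martingale law, this is at most $o(T)$. ∎

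**Theorem 5 (Achievability).** Run Algorithm 1 with $n=K+1$. Suppose that every sensor with $p_i>0$ has
$$
b_i^{\max}\ge1+\frac{(K+1)(1+\mathbb Ee_i^2)}{2p_i}.
$$
Then, for every $M$ and every instance with margin $\delta$, the algorithm sends at most $K$ pulses and fails with probability at most $11e^{-K\delta}$.

*Proof.* By Proposition 3, $G(\hat y)>1$ has probability at most $(1+e)e\cdot e^{-K\delta}<11e^{-K\delta}$. Otherwise, Propositions 1(b) and 4 give sensor $i$ a reception frequency of at least $\hat p_i-p_i/n\ge p_i$. ∎

### B. Infrequent Operation

The analysis in [1] assumes that shared information has bounded age. No such bound is needed for (2), even if (2) must hold with probability one.

**Corollary 6.** Let batteries be unlimited, and let $t_1<t_2<\cdots$ be any deterministic times. At time $t_K$, rerun Algorithm 1 with parameters $K$ and $n=K+1$. Then (2) holds almost surely on every instance with positive margin.

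*Proof.* The bounds $11e^{-K\delta}$ are summable. By the Borel–Cantelli lemma, all but finitely many runs have $G(\hat y)\le1$. Apply Propositions 1(b) and 4. ∎

### C. Fixed Failure Probability

Theorem 5 will give the optimal constant when $\varepsilon\to0$. For fixed $\varepsilon$, we replace Markov's inequality by the central limit theorem. This requires a small change when one sensor holds nearly the entire share.

**Proposition 7.** Let $K\to\infty$ with $K\delta\to k\in(0,\infty)$, and let batteries be unlimited. There is a protocol with $K+o(K)$ messages whose failure probability is at most $\operatorname{erfc}(\sqrt k)+o(1)$, uniformly over $M$ and all instances with margin $\delta$.

*Proof.* Take $n=K^2$ and $K'=\lceil K^{5/4}\rceil$. Begin each level by polling for a sensor whose share is at least $1-K^{-1/2}$. Let $m_0$ be the first level with such a sensor, or $m_0=n$ if there is none. Below $m_0$, run Algorithm 1 unchanged.

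If the algorithm reaches a level $m_0<n$, every sensor draws $K'$ fresh marks. The first sensor with a large share sends one message listing its numbers of active marks at all remaining levels. The others send pulses for their active fresh marks. The protocol halts when the combined count of fresh marks reaches $K'$.

The number of additional pulses is at most the number of the large sensor's marks that are inactive at $m_0$. Its mean is at most $2K^{3/4}$. We abort if more than $K^{4/5}$ are needed, which has probability $o(1)$. The total number of messages is thus $K+o(K)$.

Take $\delta'=\delta-2/n$. Implication (5) holds for any halting rule. By the proof of Proposition 3 with $K'$ marks, errors at levels from $m_0$ onward have probability $O(e^{-K'\delta})=o(1)$. Two events remain:

- $N_m\ge K$ at the last early level below $m_0$;
- $N_m<K$ at the first late level, if that level lies below $m_0$.

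Consider either event along an arbitrary sequence of instances. Write $N=N_m$ and $V=\operatorname{Var}N$. By (4),
$$
\mathbb E\big[(y^\star/y_m)^{N-K}\big]\le e^{-k+o(1)} .\tag{6}
$$
Jensen's inequality gives $\mathbb EN<K$ in the early case and $\mathbb EN>K$ in the late case. All shares are below $1-K^{-1/2}$, so $K^{-1/2}\mathbb EN\le V\le\mathbb EN$.

If $\mathbb EN\le K/2$, the event has probability $o(1)$ by Chebyshev's inequality. Otherwise $V\to\infty$. Pass to a subsequence on which $(K-\mathbb EN)/\sqrt V\to x\in[-\infty,\infty]$. If $|x|=\infty$, Chebyshev's inequality applies again.

If $x$ is finite, the convex functions $s\mapsto\ln\mathbb Ee^{s(N-K)/\sqrt V}$ converge pointwise to $s^2/2-xs$, because $N$ is a sum of independent Bernoulli variables. Their infima therefore converge to $-x^2/2$, and (6) gives $|x|\ge\sqrt{2k}$. By the central limit theorem, the event has probability at most $\frac12\operatorname{erfc}(\sqrt k)+o(1)$.

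Adding the two events and applying Propositions 1(b) and 4 completes the proof. ∎

*Remark (Unknown laws).* Suppose that batteries are unlimited, and that the sensors know a lower bound $p_{\min}$ on the nonzero requirements and an upper bound on the harvests. They can then learn their laws in silence. For any $\tau>0$, a long enough observation period puts all empirical channel distribution functions and mean harvests within $\tau$ of the truth, with probability at least $1-\tau$.

Run the algorithm on these estimates, with each mean harvest lowered by $2\tau$ but not below zero. The estimated instance has margin $\delta-O(\tau/p_{\min})$. For a threshold policy, $\zeta(q)$ and $q\zeta(q)$ are monotone with values in $[0,1]$, so their true and empirical means differ by at most $\tau$. Hence the energy constraints hold, and each reception probability changes by at most $M\tau$. For small $\tau$, the surplus $\hat p_i-p_i$ absorbs this change, so the asymptotic message counts are unaffected.

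## V. Lower Bound Analysis

The proof has three steps. We first bound what $K$ messages reveal about a random population. We then construct populations with margin just above $\delta$. Finally, we show that any protocol that serves these populations yields an accurate estimate of their composition.

### A. Information Carried by the Messages

Let the sensors' types be drawn independently from three fixed types $\{0,1,2\}$. Let $\Xi$ collect all coins, together with uniform variables that generate the channels and harvests through their quantile functions. Then $\Xi$ is independent of the types. Given $\Xi$, a sensor's response to a poll depends only on its type and the transcript.

We maintain a set $\mathcal S_i$ of possible types for each sensor, initially $\{0,1,2\}$. Suppose that sensor $i$ is polled and $0\in\mathcal S_i$. Let $\mathcal S'\subseteq\mathcal S_i$ consist of the types that would respond exactly as type $0$ would. If the true type lies in $\mathcal S'$, replace $\mathcal S_i$ by $\mathcal S'$. Otherwise, replace it by the singleton containing the true type. Thus every set either contains $0$ or is a singleton.

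Call the poll *informative* if $\mathcal S'\ne\mathcal S_i$. There are at most $2M$ informative polls. The *record* $Y$ consists of $\Xi$ and their outcomes. By induction over the polls, $Y$ determines the transcript, and the type vectors consistent with $Y$ form exactly the product $\prod_i\mathcal S_i$. In particular, the types are independent given $Y$.

**Lemma 8.** Fix $\eta\in(0,1/4)$ and $v_0>0$. Let $\pi,\tilde\pi$ be positive laws on $\{0,1,2\}$ with
$$
\pi(0)\ge1-\eta,\qquad|\tilde\pi(k)/\pi(k)-1|\le\alpha\quad(k=1,2).
$$
Let $P,\tilde P$ be the corresponding laws of the record of a $K$-message protocol, and put $c=\alpha^2/(1-2\eta)^3$. For small $\alpha$ and every event $E$,
$$
\tilde P(E)\ge P(E)^{1+1/\eta}\exp\big(-(1+\eta+O(\alpha))\,cK/2\big),\tag{7}
$$
$$
P(E)+\tilde P(E^c)\ge\operatorname{erfc}\Big(\sqrt{(v_0+cK)/8}\Big)-O(K\alpha^3).\tag{8}
$$
The implied constants depend only on $\eta$ and $v_0$.

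*Proof.* The likelihood ratio $\Lambda=d\tilde P/dP$ is a product of one factor per informative poll. Consider one such poll, conditionally on $\Xi$ and the earlier outcomes, with expectations under $P$. Let $\lambda$ be its factor, so that $\mathbb E\lambda=1$. Let $I$ indicate that a message is sent, and let $\beta\le\eta$ be the probability that the type lies outside $\mathcal S'$.

If type $0$ would stay silent, then $\mathbb EI=\beta$. If it would speak, then $\mathbb EI\ge1-\beta\ge\beta$.

Any set $\mathcal S$ containing $0$ satisfies $|\tilde\pi(\mathcal S)/\pi(\mathcal S)-1|\le\alpha\eta/(1-\eta)$. Hence, on outcomes outside $\mathcal S'$,
$$
|\lambda-1|\le\frac{\alpha}{1-\eta-\alpha\eta}\le\alpha':=\frac{\alpha}{1-2\eta}.
$$
Since $\mathbb E\lambda=1$, the remaining outcome has $|\lambda-1|\le\alpha'\beta/(1-\beta)$. Consequently,
$$
|\lambda-1|\le\alpha',\qquad\operatorname{Var}\lambda\le\frac{\alpha'^2\beta}{1-\beta}\le c\,\mathbb EI.\tag{9}
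$$

To prove (7), let $\kappa>0$. Taylor's theorem and (9) give
$$
\mathbb E[\lambda^{-\eta}e^{-\kappa I}]\le1+\tfrac12\eta(1+\eta)(1+O(\alpha))\,c\,\mathbb EI-(1-e^{-\kappa})(1-O(\alpha))\,\mathbb EI .
$$
The right side is at most one for a suitable $\kappa=\frac12\eta(1+\eta)(1+O(\alpha))c$, the same at every poll. Since at most $K$ messages are sent, iterating gives $\mathbb E\Lambda^{-\eta}\le e^{\kappa K}$. Hölder's inequality gives $P(E)^{1+\eta}\le\tilde P(E)^\eta\,\mathbb E\Lambda^{-\eta}$, and (7) follows.

To prove (8), let $Z$ be standard normal and define
$$
\Psi(x,v)=\mathbb E\min\{1,\,xe^{\sqrt vZ-v/2}\}.
$$
This function satisfies
$$
\Psi_v=\tfrac12x^2\Psi_{xx}\le0,\qquad\Psi(x,v)\le\min\{1,x\},\qquad\Psi(1,v)=\operatorname{erfc}(\sqrt{v/8}).
$$
It is a Gaussian smoothing of a bounded function of $\ln x$. So its derivatives in $(\ln x,v)$, up to third order, are bounded on $v\ge v_0$.

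Let $x$ be the running likelihood ratio. Start $v$ at $v_0+cK$ and lower it by $cI$ at each informative poll, so that $v\ge v_0$ throughout. By Taylor's theorem and (9),
$$
\mathbb E\Psi(x\lambda,v-cI)-\Psi(x,v)=\Psi_v\cdot(\operatorname{Var}\lambda-c\,\mathbb EI)+O(\alpha^3\mathbb EI)\ge-O(\alpha^3)\,\mathbb EI .
$$
Summing over the polls gives $\mathbb E\min\{1,\Lambda\}\ge\Psi(1,v_0+cK)-O(K\alpha^3)$. Finally, $P(E)+\tilde P(E^c)\ge\mathbb E\min\{1,\Lambda\}$. ∎

Inequality (9) accounts for silence. A poll is informative only in proportion to its chance of producing a message.

### B. Hard Instances

For the rest of this section, consider a sequence of parameters with
$$
\delta\to0,\qquad0<\varepsilon\le\tfrac12,\qquad\omega:=\frac{M\delta}{\ln(1/\varepsilon)}\to\infty.\tag{10}
$$
Fix $\eta\in(0,1/4)$ and set
$$
a=\sqrt{2\delta},\qquad\Gamma=\min\{\omega^{1/8},\delta^{-1/4}\},\qquad\ell=\Gamma a,\qquad\bar M=\eta M/3,
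$$
$$
\chi=\frac{\ell}{\bar M},\qquad f=\frac{1-\ell}{\bar M},\qquad q_0=\frac{\chi}{\chi+4f},\qquad(d_1,d_2)=\frac{e^{-\ell-(1+\eta)\delta}}{\bar M}\Big(1-\frac\ell2,\ \frac\ell2\Big).
$$
Then $\Gamma\to\infty$, $\ell\to0$, $a=o(\ell)$, $M\chi\to0$ and $\chi=o(\delta)$.

All three types harvest one unit of energy per slot. Their channels and requirements are as follows, with $q=0$ on the remaining probability.

| Type | Channel | Requirement |
|---|---|---|
| 0 | $q=0$ always | $0$ |
| 1 | $q=1$ with probability $\chi/(4q_c)$, and $q=q_0$ with probability $3\chi/(4q_c)$ | $q_0d_1/q_c$ |
| 2 | $q=q_0$ with probability $\chi/q_c$ | $q_0d_2/q_c$ |

For a decision rule $X$ in one slot, define its *load* as $u=q_c\Pr(X=1,\,q>0)\in[0,\chi]$. Since $(1-q_0)\chi/4=q_0f$,
$$
\mathbb E[qX]\le\frac{q_0}{q_c}\big(u+f\,\mathbf 1\{\text{type }1\}\big).\tag{11}
$$
For types 1 and 2, equality holds for the threshold policy with attempt probability $u/q_c$ whenever $u\in[\chi/4,\chi]$.

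Consider an instance with $\bar Mx_1$ sensors of type 1 and $\bar Mx_2$ of type 2. Put
$$
F=\bar Mx_1f=(1-\ell)x_1,\qquad D=\bar M(x_1d_1+x_2d_2),\qquad\mu=F-1-\ln D .
$$
Explicitly,
$$
\mu=(1+\eta)\delta+(1-\ell)(x_1-1)-\ln\big((1-\ell/2)x_1+(\ell/2)x_2\big).\tag{12}
$$
For $\theta=O(a)$, define
$$
x_1(\theta)=1+\theta,\qquad x_2(\theta)=\frac2\ell\Big(e^{(1-\ell)\theta}-(1-\ell/2)(1+\theta)\Big).
$$
On this curve, $\mu=(1+\eta)\delta$. Moreover, $x_2(0)=1$ and $x_2'(\theta)=-1+O(a/\ell)=-1+o(1)$.

Under $P_\theta$, draw the types independently with $\pi_\theta(k)=\eta x_k(\theta)/3$ for $k=1,2$. Then, eventually,
$$
\pi_\theta(0)\ge1-\eta,\qquad\big|\pi_{\theta'}(k)/\pi_\theta(k)-1\big|\le(1+o(1))|\theta'-\theta|\quad(k=1,2).\tag{13}
$$
Call the instance *typical* if $|x_k-x_k(\theta)|\le a/\Gamma^2$ for $k=1,2$.

**Lemma 9.** Let $\theta=O(a)$. Under $P_\theta$, the instance is typical with probability $1-o(\varepsilon)$. Every typical instance has $\mu=(1+\eta+o(1))\delta$ and, eventually, margin $\delta$.

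*Proof.* By Hoeffding's inequality, each of the two counts is atypical with probability at most
$$
2\exp\Big(-\frac{2(\bar Ma/\Gamma^2)^2}{M}\Big)\le2\varepsilon^{4\eta^2\sqrt\omega/9}=o(\varepsilon).\tag{14}
$$
Within distance $O(a)$ of $(1,1)$, both partial derivatives of (12) are $O(\ell)$. So a typical instance has
$$
\mu=(1+\eta)\delta+O(\ell a/\Gamma^2)=(1+\eta)\delta+O(\delta/\Gamma).
$$

Give type 1 the load $d_1/D-f$, give type 2 the load $d_2/D$, and keep type 0 silent. Both loads equal $(\ell/2+O(a))/\bar M$, so they lie in $[\chi/4,\chi]$. By the equality case of (11), $R_i(z_i)=p_i/D$ for every sensor.

The loads sum to $1-F\le1$. Using $\ln(1-u)\ge-u-u^2$ for $0\le u\le1/2$, we obtain
$$
r_i(z)\ge\frac{p_i}{D}\,e^{F-1-\chi}=p_ie^{\mu-\chi}\ge p_ie^\delta .\qquad∎
$$

### C. From Scheduling to Estimation

In these instances, a total load $W$ yields a throughput at most about $(q_0/q_c)(F+W)e^{-W}$. The requirements can be met only if $W$ is close to the maximizer $1-F$, which no sensor knows.

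**Lemma 10.** Suppose that a protocol fails with probability at most $\varepsilon$ on every instance with margin $\delta$. Let $h=(1+\eta)a$. There is a function $\hat\theta$ of the record such that, for $\theta=O(a)$,
$$
P_\theta\big(|\hat\theta-\theta|\ge h\big)\le(1+o(1))\,\varepsilon.\tag{15}
$$

*Proof.* Let $\mathcal F_t$ be generated by the types, all coins, and everything that occurs before the channels of slot $t$ are drawn. Given $\mathcal F_t$, the decision $X_i[t]$ is a function of $q_i[t]$ alone. Let $u_i[t]$ be its load, and let $W[t]=\sum_iu_i[t]\le M\chi$.

The channels are independent, and $\prod_{j\ne i}(1-u_j[t])\le e^{\chi-W[t]}$. Hence (1) and (11) give
$$
\sum_i\Pr(\gamma_i[t]=1\mid\mathcal F_t)\le\frac{q_0}{q_c}\,e^{\chi}\,(F+W[t])\,e^{-W[t]}.\tag{16}
$$

For each sensor $i$ and each $k\in\mathcal S_i$, the record determines the sequence of loads that the sensor would use if its type were $k$. Form the finite vector of the time averages of these sequences up to time $T$. Let $(\bar u_i(k))_{i,k}$ be its lexicographically least limit point as $T\to\infty$. This is a function of $Y$. If $k_i$ denotes the true type, then $\bar W=\sum_i\bar u_i(k_i)$ is a limit point of the time averages of $W[t]$.

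Suppose that the instance is typical and (2) holds. The requirements sum to $q_0D/q_c$. The function $s\mapsto se^{-s}$ is concave on $[0,2]$, and $F+W[t]=1+o(1)$. The martingale law, (16) and Jensen's inequality therefore give, almost surely on this event,
$$
D\le e^\chi(F+\bar W)e^{-\bar W}.
$$
With $s=F+\bar W$, this says that $s-1-\ln s\le\mu+\chi=(1+\eta+o(1))\delta$. Thus
$$
|F+\bar W-1|\le(1+\eta/2+o(1))\,a.\tag{17}
$$

It remains to show that the record nearly determines $\bar W$. Define
$$
\hat W=\sum_i\sum_{k\in\mathcal S_i}\pi_0(k\mid\mathcal S_i)\,\bar u_i(k),\qquad\hat\theta=\ell-\hat W .
$$
Under $P_\theta$ and given $Y$, the types are independent, with laws $\pi_\theta(\cdot\mid\mathcal S_i)=(1+O(a))\,\pi_0(\cdot\mid\mathcal S_i)$. So the conditional mean of $\bar W$ differs from $\hat W$ by $O(aM\chi)=o(a)$.

Each summand of $\bar W$ lies in $[0,\chi]$. As in (14), $\bar W$ is within $\chi\bar Ma/\Gamma^2=o(a)$ of its conditional mean, except with probability $o(\varepsilon)$.

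Finally, a typical instance has $F-1=\theta-\ell+o(a)$. Outside events of total probability $o(\varepsilon)$, we therefore have
$$
F+\bar W-1=\theta-\hat\theta+o(a).
$$
By Lemma 9, the event that the instance is typical and (2) fails has probability at most $\varepsilon$. Now (17) gives (15). ∎

The lemma places no restriction on the memory or time variation of the schedules. In particular, it covers time sharing based on sensor indices. We can now state the main result.

**Theorem 11 (Message complexity).** Fix $q_c\in(0,1]$. In the model of Section II, along every sequence satisfying (10),
$$
K^\star(M,\delta,\varepsilon)=(1+o(1))\,\frac{(\operatorname{erfc}^{-1}\varepsilon)^2}{\delta}.
$$
If also $\varepsilon\to0$, this equals $(1+o(1))\ln(1/\varepsilon)/\delta$ and is attained by Algorithm 1.

*Proof.* By passing to subsequences, we may assume that $\varepsilon$ converges. For the lower bounds, take a protocol with $K=K^\star$ and the estimator of Lemma 10. Define
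$$
E_j=\{\hat\theta\ge(2j+1)h\},\qquad j=0,1,\dots
$$

*Case 1: $\varepsilon\to0$.* Here $(\operatorname{erfc}^{-1}\varepsilon)^2\sim\ln(1/\varepsilon)$. Theorem 5 gives $K^\star\le\lceil\ln(11/\varepsilon)/\delta\rceil$.

By (15), both $P_0(E_0)$ and $P_{2h}(E_0^c)$ are at most $(1+o(1))\varepsilon$. One of $E_0$ and $E_0^c$ has probability at least $1/2$ under $P_h$. Apply (7) to that event, with $P=P_h$ and with $\tilde P=P_0$ or $P_{2h}$, respectively. By (13), we may take $\alpha=(1+o(1))h$. Since $h^2=2(1+\eta)^2\delta$,
$$
(1+o(1))\,\varepsilon\ge2^{-1-1/\eta}\exp\Big(-\frac{(1+\eta)^3+o(1)}{(1-2\eta)^3}\,K\delta\Big).
$$
Hence $\liminf K\delta/\ln(1/\varepsilon)\ge(1-2\eta)^3/(1+\eta)^3$. Let $\eta\to0$.

*Case 2: $\varepsilon\to\varepsilon_0>0$.* Proposition 7, applied with any $k>(\operatorname{erfc}^{-1}\varepsilon_0)^2$, gives the upper bound. For the lower bound, we may therefore assume that $K\delta\to k<\infty$.

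Fix an integer $J\ge1$. Under $P_{2jh}$, the events $E_j$ and (for $j\ge1$) $E_{j-1}^c$ are disjoint, and each implies $|\hat\theta-2jh|\ge h$. Summing (15) over $j=0,\dots,J$ gives
$$
\sum_{j=0}^{J-1}\Big(P_{2jh}(E_j)+P_{2(j+1)h}(E_j^c)\Big)\le(J+1)\varepsilon_0+o(1).
$$
Apply (8) to each term, with $\alpha=(2+o(1))h$. Since $K\alpha^3\to0$,
$$
J\operatorname{erfc}\left(\sqrt{\frac{v_0}{8}+\frac{(1+\eta)^2k}{(1-2\eta)^3}}\right)\le(J+1)\varepsilon_0 .
$$
Let $J\to\infty$ and $v_0,\eta\to0$. Then $\operatorname{erfc}(\sqrt k)\le\varepsilon_0$, which is the required bound. ∎

For smaller networks, the theorem still determines the order of the message complexity.

**Corollary 12.** There are $\delta_0>0$ and $M_0$, depending only on $q_c$, such that uniformly over $\delta\le\delta_0$, $M\ge M_0$ and $0<\varepsilon\le1/2$,
$$
K^\star(M,\delta,\varepsilon)=\Theta\big(\min\{M,\ \ln(1/\varepsilon)/\delta\}\big).
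$$

*Proof.* Theorem 5 gives one upper bound. Also $K^\star\le M$, because every sensor can broadcast its type. All sensors then select the same vector satisfying (3), and Proposition 4 applies.

On $(0,1/2]$, the functions $(\operatorname{erfc}^{-1}\varepsilon)^2$ and $\ln(1/\varepsilon)$ are comparable. By Theorem 11, there are therefore $c_0,C,\delta_0>0$ such that $K^\star\ge c_0\ln(1/\varepsilon)/\delta$ whenever $\delta\le\delta_0$ and $M\ge C\ln(1/\varepsilon)/\delta$.

Set $M_0=C\ln2/\delta_0$. If $M_0\le M<C\ln(1/\varepsilon)/\delta$, increase $(\delta,\varepsilon)$ continuously toward $(\delta_0,1/2)$ until $M=C\ln(1/\varepsilon)/\delta$. This cannot increase $K^\star$, so $K^\star\ge c_0M/C$. ∎

## VI. Numerical Results

The table evaluates our formulas and involves no simulation. Dividing an entry by $\delta$ gives a number of messages.

| $\varepsilon$ | Limit of $\delta K^\star$ (Theorem 11) | Sufficient $\delta K$ for all $M$ and $\delta$ (Theorem 5) |
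|---|---|---|
| $0.05$ | $1.92$ | $5.40$ |
| $10^{-3}$ | $5.41$ | $9.31$ |
| $10^{-6}$ | $11.96$ | $16.22$ |

For example, take margin $\delta=0.1$ and the batteries of Theorem 5. A single exchange of at most $163$ pulses then meets all requirements with probability at least $1-10^{-6}$, for any number of sensors.

## VII. Conclusions

We have determined how far the coordination in [1] can be reduced while still meeting its reception requirements. For i.i.d. channels and harvests whose laws are known locally, and sufficiently large batteries, one exchange of pulses can replace the perpetual exchange of multipliers. In large networks with small margin, $(\operatorname{erfc}^{-1}\varepsilon)^2/\delta$ messages are asymptotically necessary and sufficient.

The lower bound does not cover sensors that receive acknowledgments or sense the channel for free. The sharp constant when $M$ is comparable to $\ln(1/\varepsilon)/\delta$ remains open, as does the cost of also minimizing the access objective of [1].

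## References

[1] M. Calvo-Fullana, C. Antón-Haro, J. Matamoros, and A. Ribeiro, "Random access communication for wireless control systems with energy harvesting sensors," arXiv:1801.10141, 2018.

[2] K. Gatsis, A. Ribeiro, and G. J. Pappas, "Random access design for wireless control systems," *Automatica*, vol. 91, 2018.

[3] N. J. Watkins, K. Gatsis, C. Nowzari, and G. J. Pappas, "Stability of control systems with feedback from energy harvesting sensors," arXiv:1712.02847, 2017.

[4] A. H. Mohsenian-Rad, J. Huang, M. Chiang, and V. W. S. Wong, "Utility-optimal random access: Reduced complexity, fast convergence, and robust performance," *IEEE Trans. Wireless Commun.*, vol. 8, 2009.

[5] A. H. Mohsenian-Rad, J. Huang, M. Chiang, and V. W. S. Wong, "Utility-optimal random access without message passing," *IEEE Trans. Wireless Commun.*, vol. 8, 2009.

[6] I. Menache and N. Shimkin, "Rate-based equilibria in collision channels with fading," *IEEE J. Sel. Areas Commun.*, vol. 26, 2008.

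[7] E. Cohen, "Size-estimation framework with applications to transitive closure and reachability," *J. Comput. Syst. Sci.*, vol. 55, 1997.

[8] D. Mosk-Aoyama and D. Shah, "Fast distributed algorithms for computing separable functions," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[9] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, vol. 3, 1987.

[10] D. P. Woodruff and Q. Zhang, "Tight bounds for distributed functional monitoring," in *Proc. ACM STOC*, 2012.

[11] B. Chen, Z. Zhou, and H. Yu, "Understanding RFID counting protocols," in *Proc. ACM MobiCom*, 2013.

[12] A. K. Dhulipala, C. Fragouli, and A. Orlitsky, "Silence-based communication," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[13] N. Xie, J. M. Walsh, and S. Weber, "Properties of an Aloha-like stability region," arXiv:1408.3469, 2014.

[14] N. Abramson, "The throughput of packet broadcasting channels," *IEEE Trans. Commun.*, vol. 25, 1977.

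[15] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, vol. 19, 2009.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[17] L. Huang and M. J. Neely, "Utility optimal scheduling in energy harvesting networks," arXiv:1012.1945, 2010.
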